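\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\od}{\stackrel{\mathrm{def}}{=}}

\title{LandscapeSHAP for Nonlinear Models:\\ What Does Exact Credit Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LandscapeSHAP, introduced by Mili\'cevi\'c, uses Shapley values to divide the prediction of a model on persistence landscapes among the $N$ points of a persistence diagram. An exact formula is known for linear models. For nonlinear models, and tree ensembles in particular, efficient exact computation was left open.

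We give exact algorithms for sums of products of functions of the landscape coordinates. This class contains tree ensembles of any depth, polynomials, and Gaussian kernel machines. With $K$ landscape layers, all Shapley values of one product are computed exactly in time $N^{K+1}$, and to high precision in time $N^K$, up to factors polynomial in $K$, the grid size, the number of digits and $\log N$. Both exponents are optimal for every $K\ge2$, unless satisfiability of branching programs, and hence of arbitrary CNF formulas, can be decided exponentially faster than by exhaustive search. For tree ensembles of bounded depth with a bounded number of layers, the number of arithmetic operations is nearly linear in $N$. When depth and layers are unrestricted, the problem is \#P-hard for a single decision tree.
\end{abstract}

\section{Introduction}

A persistence diagram records the birth and death of each homology class in a filtration. To use it in machine learning, one usually converts it to a vector. The persistence landscape of Bubenik \cite{Bub} does this by attaching a tent function $\ell_i$ to each diagram point and recording the $K$ largest tent values at each point of a grid $M$. A model $f$ is then trained on the resulting vectors in $\mathbb R^{K\times|M|}$.

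The objects with topological meaning are the diagram points, so it is to them that a prediction should be attributed. Mili\'cevi\'c \cite{Mil} proposed to use the Shapley values of the game
\[
v_f(S)\od f(\Lambda(S))-f(\Lambda(\varnothing)),
\]
where $\Lambda(S)$ is the landscape of the subdiagram $S$. The main theorem of that paper \cite[Theorem 3.3]{Mil} solves the case where $f$ is the single coordinate $(k,m)$. If $t_1\ge\dots\ge t_N\ge t_{N+1}=0$ are the tent values at $m$ and point $i$ has rank $r_i$ among them, its Shapley value is
\begin{equation}\label{eq:linear}
\sum_{j=\max(r_i,k)}^N\frac{t_j-t_{j+1}}{j}.
\end{equation}
Linear models follow by summation. Nonlinear models, including the Gaussian kernel machine used in the experiments of \cite{Mil}, are treated there by sampling on the order of $\varepsilon^{-2}$ permutations to reach accuracy $\varepsilon$. The first question in \cite[Section 8]{Mil} asks for classes of nonlinear models that can be treated exactly, and singles out tree ensembles.

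The difficulty is that the tents are ranked differently at different grid points, and a nonlinear model couples these rankings. Listing the $K$ highest tents at every grid point leads to about $N^{K|M|}$ cases. We remove the grid size from this exponent and determine the exponent that remains.

\subsection*{Our contributions}

Call $f$ a \emph{product model} if
\[
f(X)=\prod_{k=1}^K\prod_{m\in M}g_{k,m}(X_{k,m})
\]
for arbitrary functions $g_{k,m}$ of one variable. Monomials, the indicator of a leaf of a decision tree, and the Gaussian $\exp(-\gamma\|X-X^*\|_2^2)$ are product models. Since Shapley values are linear in $f$, an algorithm for product models applies term by term to polynomials, tree ensembles and Gaussian kernel machines.

The notation $O^*$ hides a fixed polynomial in $K$, $|M|$, $\log N$ and the bit length $L$ of the input numbers. We write $\|f\|\od\max_S|f(\Lambda(S))|$. Note that $\binom{N+K}{K}\le(N+1)^K$.

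\begin{Theorem}[Theorems \ref{thm:exact} and \ref{thm:precision}]
For a product model $f$, all $N$ Shapley values of $v_f$ can be computed deterministically
\begin{enumerate}[label=(\alph*)]
\item exactly, in time $O^*\bigl(N\binom{N+K}{K}\bigr)$;
\item with error at most $\varepsilon\|f\|$, in time $O^*\bigl(\binom{N+K}{K}\log^{O(1)}(1/\varepsilon)\bigr)$.
\end{enumerate}
\end{Theorem}

The proof reveals the points of a coalition in order of birth. At every moment, each landscape coordinate either has its final value or depends on the revealed points only through the $K$ of them that die last.

For trees, the dependence on $N$ can be made nearly linear.

\begin{Theorem}[Theorem \ref{thm:trees}]
For a tree ensemble of depth $h$, all Shapley values can be computed exactly with $N\binom{h+K}{K}(hK\log N)^{O(1)}$ arithmetic operations per leaf.
\end{Theorem}

We then prove lower bounds. They assume that satisfiability of branching programs with $\nu$ variables cannot be decided in time $2^{(1-\delta)\nu}$ times a polynomial in the size (Hypothesis \ref{hyp}).

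\begin{Theorem}[Theorem \ref{thm:lower} and Corollary \ref{cor:hard}]
Under Hypothesis \ref{hyp}, for every $K\ge2$, the exponent $K+1$ of $N$ in (a) is optimal, already for $\{0,1\}$-valued factors, and the exponent $K$ in (b) is optimal, already for one Gaussian. Without any hypothesis, the exact problem for one decision tree is \#P-hard, and it is W[1]-hard with parameter $K$.
\end{Theorem}

Thus exact values are conditionally harder, by a factor of $N$, than any subpolynomial number of their digits. The reduction behind this reads information from the prime factors of the denominator of a Shapley value.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:random} studies the landscape of a random coalition, Section \ref{sec:models} derives the algorithms, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:discussion} discusses limitations and open questions.

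\subsection*{Related works}

\paragraph{Games defined by one ranking.}
Formula \eqref{eq:linear} extends the solution of the airport game \cite{LO}. Jia et al.\ \cite{Jia} handle weighted $K$-nearest-neighbor games by enumerating the top $K$ members of a coalition, and Shapley values of quantile queries in databases are studied in \cite{SK}. In these problems one ranking is fixed, which corresponds to a single grid point here.

\paragraph{Shapley values of planar points.}
Cabello and Chan \cite{CC} compute Shapley values for the area of a union of anchored rectangles. After a change of coordinates, this is a linear functional of the first landscape layer.

\paragraph{Exact attribution to features.}
Efficient algorithms are known for trees \cite{Lun}, product kernels \cite{Moh} and tensor trains \cite{MBK} when the players are the input coordinates. They do not apply to $v_f$, where removing one player can change many coordinates in a way that depends on the other players. We use the established route from Shapley values to expectations \cite{Owen,VdB,ABBM}. Gradients of these expectations are also used for trees in \cite{LYL}. Our task is to compute the expectations for landscapes.

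\paragraph{Conditional lower bounds.}
Branching programs were proposed as a source of lower bounds by Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW}. To check many equalities with one sum we use Behrend's idea \cite{Beh}, in the manner of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Persistence landscapes}

Let $\{(b_i,d_i)\}_{i=1}^N$ be a diagram with $N\ge2$ and finite $b_i\le d_i$. Repeated points are allowed. Write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The tent of point $i$ is
\[
\ell_i(m)\od\min\bigl((m-b_i)_+,(d_i-m)_+\bigr).
\]
For a set $S$ of points, $\lambda_S(k,m)$ is the $k$-th largest of the values $\ell_i(m)$, $i\in S$, or $0$ if $|S|<k$. The input of the model is $\Lambda(S)=(\lambda_S(k,m))_{k\in[K],m\in M}$.

\subsection{Shapley values}

The Shapley value \cite{Sha} of player $i$ is
\[
\varphi_i(v_f)\od\mathbf E\bigl[f(\Lambda(\Pi_i\cup\{i\}))-f(\Lambda(\Pi_i))\bigr],
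\]
where $\Pi_i$ is the set of predecessors of $i$ in a uniformly random ordering of $[N]$. Let $E_f(p_1,\dots,p_N)$ be the expectation of $f(\Lambda(S))$ when each $j$ belongs to $S$ independently with probability $p_j$. This is a multilinear polynomial. Owen's formula \cite{Owen} states that
\begin{equation}\label{eq:owen}
\varphi_i(v_f)=\int_0^1F_i(p)\,dp,\qquad F_i(p)\od\frac{\partial E_f}{\partial p_i}(p,\dots,p).
\end{equation}
It follows by ordering the players according to independent uniform arrival times in $[0,1]$ and conditioning on the arrival time $p$ of $i$.

\subsection{Computation}

Births, deaths and grid points are given with at most $L$ binary digits. A product model is given by its \emph{table entries} $g_{k,m}(x)$ for $x\in\{0,\ell_1(m),\dots,\ell_N(m)\}$. Running times refer to a random access machine and include the cost of arithmetic on long numbers, unless we explicitly count arithmetic operations. Integer multiplication and greatest common divisors take nearly linear time, and polynomial multiplication takes a nearly linear number of arithmetic operations \cite{GG}.

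A \emph{branching program} is a layered directed graph with a start vertex in its first layer and an accept vertex in its last. Each layer of edges reads one Boolean variable, and each edge in it is labelled by a value of that variable. An assignment is accepted if some path from start to accept agrees with it. The size is the number of edges.

\begin{hypothesis}\label{hyp}
There is no $\delta>0$ for which one can decide in time $2^{(1-\delta)\nu}\sigma^{O(1)}$ whether a branching program with $\nu$ variables and size $\sigma$ accepts some assignment.
\end{hypothesis}

A CNF formula is evaluated by a branching program of linear size. Hence Hypothesis \ref{hyp} follows from the same statement for CNF formulas of unbounded clause width \cite{Cyg}. The recently announced refutations of the Exponential Time Hypothesis concern bounded clause width and leave that statement open \cite[Section 1.2]{MIT}.

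\section{Landscapes of random coalitions}\label{sec:random}

In this section $f$ is a product model. We build a small circuit for the derivatives of $E_f$ and bound their coefficients.

\subsection{Revealing points in order of birth}

Number the players so that $b_1\le\dots\le b_N$. Add $K$ dummy points, with indices $1-K,\dots,0$, at a diagonal point $(b_0,b_0)$ with $b_0<b_1$. Their tents vanish, so they change no landscape. Let $\prec$ order all $N+K$ points by death, with ties broken by index. A \emph{state} is a set $T$ of $K$ points. We write $d_{(k)}(T)$ for its $k$-th largest death and $\min T$ for its $\prec$-smallest element.

For a coalition $S$ and $0\le i\le N$, let $S_i$ consist of $S\cap[i]$ and the dummies. Let $T_i$ be the state formed by the $K$ $\prec$-largest elements of $S_i$. Put $c_i(m)=(m-b_i)_+$ for $0\le i\le N$ and $c_{N+1}(m)=0$. This sequence is nonincreasing in $i$, and $\ell_j(m)\le c_i(m)$ for all $j\ge i$. Define
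\[
C(i,T)\od\bigl\{(k,m)\in[K]\times M\;\big|\;(d_{(k)}(T)-m)_+\ge c_{i+1}(m)\bigr\}.
\]

\begin{lemma}\label{lem:sweep}
For every coalition $S$,
\[
C(0,T_0)\subseteq C(1,T_1)\subseteq\dots\subseteq C(N,T_N)=[K]\times M.
\]
If $i$ is the first index with $(k,m)\in C(i,T_i)$, then $\lambda_S(k,m)=\lambda_{T_i}(k,m)$.
\end{lemma}

\begin{proof}
Fix $(k,m)$ and write $c_i=c_i(m)$. Let $0\le c\le c_i$. Each $j\in S_i$ has $(m-b_j)_+\ge c$, so
\[
\min(\ell_j(m),c)=\min((d_j-m)_+,c).
\]
The right side is nondecreasing with respect to $\prec$. Taking $k$-th largest values over $S_i$ and over $T_i$ gives
\begin{equation}\label{eq:cap}
\min(\lambda_{S_i}(k,m),c)=\min\bigl((d_{(k)}(T_i)-m)_+,c\bigr)=\min(\lambda_{T_i}(k,m),c).
\end{equation}
With $c=c_{i+1}$, this shows that $(k,m)\in C(i,T_i)$ if and only if $\lambda_{S_i}(k,m)\ge c_{i+1}$. The left side of this inequality is nondecreasing in $i$. The right side is nonincreasing and vanishes at $i=N$. This proves the first claim.

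Let $i$ be the first index at which the inequality holds. All later tents have height at most $c_{i+1}\le\lambda_{S_i}(k,m)$ at $m$, so $\lambda_S(k,m)=\lambda_{S_i}(k,m)$. If $i=0$ we are done, since $S_0=T_0$. Otherwise $\lambda_{S_{i-1}}(k,m)<c_i$ and $\ell_i(m)\le c_i$, so fewer than $k$ tents of $S_i$ exceed $c_i$ at $m$. Hence $\lambda_{T_i}(k,m)\le\lambda_{S_i}(k,m)\le c_i$, and \eqref{eq:cap} with $c=c_i$ shows that these two landscape values are equal.
\end{proof}

Each factor of $f$ can therefore be charged to one step. Set
\[
\gamma_0\od\prod_{(k,m)\in C(0,T_0)}g_{k,m}(0),\qquad
\gamma_i(T,T')\od\prod_{(k,m)\in C(i,T')\setminus C(i-1,T)}g_{k,m}(\lambda_{T'}(k,m)).
\]
By Lemma \ref{lem:sweep},
\begin{equation}\label{eq:path}
f(\Lambda(S))=\gamma_0\prod_{i=1}^N\gamma_i(T_{i-1},T_i).
\end{equation}

\begin{example}
Take the diagram $(1,5),(2,6),(3,4)$ used in \cite{Mil}, with $K=2$ and $f(X)=X_{1,3}X_{2,3.5}$. For the full coalition, the factor $X_{1,3}=2$ is charged to step $1$ and the factor $X_{2,3.5}=3/2$ to step $2$. The third point never enters the state. Summing over all coalitions, with $q_i=1-p_i$,
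\[
E_f=3p_1p_2+p_1q_2p_3+\tfrac12q_1p_2p_3.
\]
Formula \eqref{eq:owen} gives the Shapley values $3/2$, $5/4$ and $1/4$.
\end{example}

\subsection{A small circuit}

Dynamic programming on \eqref{eq:path} would visit every state at each of the $N$ steps. To reach the optimal exponents we must save this factor $N$. We do so by updating together all states that differ only in their smallest element.

\begin{proposition}\label{prop:circuit}
In time $O^*\bigl(\binom{N+K}{K}\bigr)$ one can construct a circuit of additions and multiplications, without constants, whose inputs are variables $p_j,q_j$ $(j\in[N])$, the table entries, and one more variable $y$. Its outputs $P_i^+,P_i^-$ $(i\in[N])$ have degree at most $N+K|M|+1$. When $y=1$ and $q_j=1-p_j$ for all $j$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $P_i^+-P_i^-=\partial E_f/\partial p_i$.
\item If all $p_j\in[0,1]$ and the table entries are replaced by their absolute values, then $0\le P_i^\pm\le\|f\|$.
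\end{enumerate}
\end{proposition}

\begin{proof}
The state changes at step $i$ exactly when $i\in S$ and $\min T_{i-1}\prec i$. In that case $i$ replaces $\min T_{i-1}$. Accordingly, set $a_0(T_0)=y\gamma_0$, and let $a_i(T)=0$ whenever $T$ contains an index larger than $i$. For sets $T$ and $U$ of indices smaller than $i$, with $|T|=K$ and $|U|=K-1$, define
\begin{align}
a_i(T)&=a_{i-1}(T)\,\gamma_i(T,T)\cdot
\begin{cases}q_i,&\min T\prec i,\\1,&\text{otherwise},\end{cases}\label{eq:stay}\\
a_i(U\cup\{i\})&=p_i\sum_{x\prec\min(U\cup\{i\})}a_{i-1}(U\cup\{x\})\,\gamma_i(U\cup\{x\},U\cup\{i\}).\label{eq:move}
\end{align}
When $y=1$ and $q_j=1-p_j$, induction shows that $a_i(T)$ is the expectation of $\mathbf 1_{\{T_i=T\}}\gamma_0\prod_{j\le i}\gamma_j(T_{j-1},T_j)$. By \eqref{eq:path}, the polynomial $P\od\sum_Ta_N(T)$ then equals $E_f$. Each term of $P$ comes from the state sequence of some coalition. It contains $y$, exactly $K|M|$ table entries, and at most one of $p_i,q_i$ for each $i$.

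\emph{Computing $P$.} For each set $U$ of $K-1$ points, keep an array with the entries $a(U\cup\{x\})$, $x\prec\min U$, in the order $\prec$. For $K=1$ this is a single array indexed by all points. Every state occurs in exactly one array.

Store each array in a segment tree, that is, a balanced binary tree in which each node holds the sum of its interval and a multiplier not yet passed on to its children. Summing an interval, multiplying an interval by a given factor, and writing one entry each take $O(\log(N+K))$ additions and multiplications. The operations performed do not depend on the stored values. Step $i$ consists of four stages.
\begin{enumerate}
\item For each $U$, evaluate \eqref{eq:move}. The factor $\gamma_i$ depends on $x$ only through $C(i-1,U\cup\{x\})$. Since $x$ is the smallest element of its state, this set depends on $x$ only through the $|M|$ comparisons $(d_x-m)_+\ge c_i(m)$. So the sum splits into at most $|M|+1$ intervals, on each of which the factor is constant.
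\item In each array, multiply the interval $x\prec i$ by $q_i$.
\item For each state $T$ of indices smaller than $i$ with $C(i,T)\ne C(i-1,T)$, multiply its entry by $\gamma_i(T,T)$.
\item Write the values from stage 1 into their arrays.
\end{enumerate}
This implements \eqref{eq:stay} and \eqref{eq:move}. There are $\binom{N+K}{K-1}$ arrays, and $N\binom{N+K}{K-1}\le K\binom{N+K}{K}$. Over all steps, stages 1, 2 and 4 therefore use $O(K|M|\binom{N+K}{K})$ array operations. For fixed $T$ the sets $C(i,T)$ increase with $i$, so $T$ takes part in stage 3 at most $K|M|$ times. These times are found beforehand by binary search among the births. Each factor $\gamma_i$ costs at most $K|M|$ multiplications. Omitting all operations with an identically zero entry or an empty product leaves a circuit for $P$ without constants, built within the stated time.

\emph{Derivatives.} Reverse differentiation \cite{BS} computes all partial derivatives of a circuit of additions and multiplications, using the same two operations and increasing the size by a constant factor. We start it with the value $y$ at the output and obtain $P_i^+=y\,\partial P/\partial p_i$ and $P_i^-=y\,\partial P/\partial q_i$. The degree bound follows from the description of the terms of $P$, and (i) is the chain rule.

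In the setting of (ii), $E_{|f|}=p_iP_i^++q_iP_i^-+R$, where $P_i^+$, $P_i^-$ and $R$ are nonnegative and do not depend on $p_i,q_i$. Since $E_{|f|}\le\|f\|$, taking $p_i=1$ and then $p_i=0$ proves (ii).
\end{proof}

\subsection{Size of the coefficients}

Although there are $2^N$ coalitions, the coefficients of $F_i$ in a suitable basis are much smaller than $2^N$ when $N$ is large. Put $\Gamma\od(2N+2)^{K|M|}$, so that $\log\Gamma=O^*(1)$.

\begin{lemma}\label{lem:coeff}
We have $F_i(p)=\sum_{j=0}^{N-1}e_{i,j}(1-p)^j$ with $\sum_j|e_{i,j}|\le\Gamma\|f\|$. If $f\circ\Lambda$ is integer valued, then the $e_{i,j}$ are integers.
\end{lemma}

\begin{proof}
At each $m\in M$, rank the players by decreasing tent value, breaking ties by index, and list the first $\min(K,|S|)$ members of $S$. These lists determine $\Lambda(S)$, and there are at most $(N+1)^{K|M|}$ possible collections of them.

A given list occurs exactly when its members are in $S$ and certain other players are not. The excluded players are the unlisted ones ranked ahead of its last member, or all unlisted players if the list is shorter than $K$. So each possible collection has probability
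\[
\prod_{j\in V}(1-q_j)\prod_{j\in W}q_j,\qquad q_j=1-p_j,
\]
for disjoint sets $V,W$ with $|V|\le K|M|$. After expanding, the absolute values of the coefficients of $E_f$ in the variables $q_j$ sum to at most $\Gamma\|f\|$. Differentiating a multilinear polynomial and identifying its variables do not increase this sum, and they preserve integrality.
\end{proof}

\section{Nonlinear models on landscapes}\label{sec:models}

\subsection{Exact values}

\begin{theorem}\label{thm:exact}
Let $f$ be a product model whose table entries have at most $L$ binary digits. All Shapley values $\varphi_i(v_f)$ can be computed as reduced fractions in time $O^*\bigl(N\binom{N+K}{K}\bigr)$.
\end{theorem}

\begin{proof}
After scaling each factor by $2^L$, the entries are integers and $\|f\|\le2^{2LK|M|}$. Choose an integer $B=O^*(1)$ with $2^{B-1}>\Gamma\,2^{2LK|M|}$. Evaluate the circuit of Proposition \ref{prop:circuit} once, modulo $2^{BN}$, at $y=1$, $q_j=2^B$ and $p_j=1-2^B$. Each gate takes time $O^*(N)$. For each $i$ we obtain
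\[
\sum_{j=0}^{N-1}e_{i,j}2^{Bj}\pmod{2^{BN}}.
\]
By Lemma \ref{lem:coeff}, the $e_{i,j}$ are integers of absolute value less than $2^{B-1}$. They can therefore be read off as signed digits, starting with $j=0$. By \eqref{eq:owen},
\[
\varphi_i(v_f)=\sum_{j=0}^{N-1}\frac{e_{i,j}}{j+1}.
\]
Adding these fractions along a balanced binary tree and reducing the result takes time $O^*(N)$ per player. This is within the bound, since $N\le\binom{N+K}{K}$.
\end{proof}

\begin{remark}[Polynomial kernels]
The model $(c+\langle w,X\rangle)^r$ need not be expanded into monomials. Put $\psi(x)=\sum_{j\le r}(r!/j!)x^j$. The model is a rational multiple of the coefficient of $s^r$ in $\psi(sc)\prod_{k,m}\psi(sw_{k,m}X_{k,m})$. Interpolation in $s$ writes it as a linear combination of $r(K|M|+1)+1$ product models.
\end{remark}

\subsection{High precision}

The values of a Gaussian are irrational, so here we assume only that each table entry can be computed in floating point, to $t$ significant bits, in time polynomial in $L$ and $t$. A Gaussian whose parameters have $L$ binary digits has this property.

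\begin{theorem}\label{thm:precision}
For such a product model and $0<\varepsilon<1/2$, all Shapley values can be computed deterministically with error at most $\varepsilon\|f\|$ in time $O^*\bigl(\binom{N+K}{K}\log^{O(1)}(1/\varepsilon)\bigr)$.
\end{theorem}

\begin{proof}
Let $r=\lceil\log_2(8\Gamma/\varepsilon)\rceil$. In \eqref{eq:owen}, discard $[0,2^{-r}]$ and apply the $r$-point Gauss--Legendre rule to each interval $I=[2^{-j-1},2^{-j}]$, $0\le j<r$.

Let $c$ be the midpoint of $I$, so that $I=[2c/3,4c/3]$. On the complex disc $|p-c|\le c$ we have $|1-p|\le1$, and hence $|F_i|\le\Gamma\|f\|$ by Lemma \ref{lem:coeff}. By Cauchy's estimates, the Taylor polynomial of degree $r-1$ at $c$ differs from $F_i$ on $I$ by at most $\frac32\,3^{-r}\Gamma\|f\|$. The rule is exact for this polynomial and has positive weights with sum $|I|$. Its error on $I$ is thus at most $3|I|\,3^{-r}\Gamma\|f\|$. Including the discarded interval, the total error is at most
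\[
(3\cdot3^{-r}+2^{-r})\Gamma\|f\|\le\tfrac12\varepsilon\|f\|.
\]

It remains to evaluate the circuit at the $r^2$ nodes. Let $s$ be its size, let $d=N+K|M|+1$, and round every input and operation with relative error at most $u$. Expand an output by distributivity, without collecting terms. Each term is a product of at most $d$ inputs, and each of these passes through at most $s$ gates. So the term acquires at most $d(s+1)$ rounding factors. By Proposition \ref{prop:circuit}(ii), the absolute values of the terms sum to at most $\|f\|$. The error of the output is therefore at most $((1+u)^{d(s+1)}-1)\|f\|$.

Hence $O(\log(dsr/\varepsilon))$ significant bits keep the total rounding error, including the final weighted sums, below $\frac12\varepsilon\|f\|$. The floating point exponents need only $O(\log(dsr/\varepsilon))$ more bits than those of the inputs. The nodes and weights are computed to the required precision in time polynomial in $r$ and that precision.
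\end{proof}

\subsection{Tree ensembles}

A decision tree branches on tests $X_{k,m}>\tau$ and has a constant at each leaf. A tree ensemble is a sum of such trees. Since a leaf involves few thresholds, the state can be coarsened.

\begin{theorem}\label{thm:trees}
For a tree ensemble of depth $h\ge1$, all Shapley values can be computed exactly with $N\binom{h+K}{K}(hK\log N)^{O(1)}$ arithmetic operations and comparisons per leaf.
\end{theorem}

\begin{proof}
By linearity, let $f$ be the indicator of one leaf, with at most $h$ tests $(k_j,m_j,\tau_j)$. Tests with $\tau_j<0$ are constant and can be removed. For the others, $\lambda_S(k_j,m_j)>\tau_j$ holds exactly when at least $k_j$ points $(b,d)$ of $S$ satisfy
\[
b<m_j-\tau_j\quad\text{and}\quad d>m_j+\tau_j.
\]
The thresholds for $b$ and for $d$ divide the diagram into at most $(h+1)^2$ classes. Players in the same class are symmetric.

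Reveal the classes one at a time, in increasing order of their birth intervals. For each $j$, record the number of revealed points of $S$ with $d>m_j+\tau_j$, capped at $K$. When the tests are sorted by $m_j+\tau_j$, these records form a nonincreasing sequence in $\{0,\dots,K\}$. There are at most $\binom{h+K}{K}$ such sequences. Test $j$ is decided by the $j$-th record at the moment when exactly the classes with $b<m_j-\tau_j$ have been revealed. At that moment, discard the sequences that give the wrong outcome.

If each point is present with probability $p$, a class of $n$ points contributes $a<K$ points with probability $\binom nap^a(1-p)^{n-a}$, and at least $K$ points with the remaining probability. Each of these $K+1$ outcomes determines the next sequence. The probability of reaching the leaf is thus obtained with $\binom{h+K}{K}(hK\log N)^{O(1)}$ operations on polynomials in $p$ of degree at most $N$.

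For one player $i$ in each class, run this computation with $i$ forced to be present and with $i$ forced to be absent. The difference is $F_i$, which we integrate term by term. Fast polynomial multiplication gives the stated bound.
\end{proof}

\begin{remark}
Take the single test $X_{k,m}>\tau$, and suppose that $n\ge k$ tents exceed $\tau$ at $m$. For each of them $F_i(p)=\binom{n-1}{k-1}p^{k-1}(1-p)^{n-k}$, whose integral is $1/n$. Integrating over $\tau\ge0$, as in \cite{Mil}, recovers \eqref{eq:linear} from the case $h=1$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We now show that $K$ landscape layers can carry $K$ registers of about $\log_2N$ bits through a long computation. The denominator of the Shapley value will supply one more register.

\subsection{Linked systems}

\begin{definition}
A \emph{linked system} of width $K\ge2$ and range $Q$ consists of the following integer data:
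\begin{itemize}
\item nonempty relations $R_1,\dots,R_n\subseteq\{0,\dots,Q-1\}^2$, with $n\ge2$ and $|R_1|=1$;
\item \emph{links} $(s,s',\delta)$ with $1\le s'-s\le K$ and $0\le\delta\le Q$, at most one for each pair $s,s'\in[n]$;
\item a multiset of \emph{markers} $(s,\theta)$, where $0\le\theta\le Q$ and $(s,s+K,0)$ is a link.
\end{itemize}
A \emph{solution} chooses $(x_s,y_s)\in R_s$ for each $s$ so that $|y_s-x_{s'}|\le\delta$ for every link. It \emph{covers} the marker $(s,\theta)$ if $\theta\le y_s$, and its \emph{weight} is the number of markers it covers. The \emph{size} of the system is $\sum_s|R_s|$ plus the number of markers.
\end{definition}

\begin{lemma}\label{lem:program}
Given a branching program with $\nu$ variables and size $\sigma$, one can either determine that it accepts nothing or construct the following linked systems of width $K$. Each has $O(K\sigma)$ relations and links, and is constructed in time equal to its size bound times a polynomial in $K,\sigma,\nu$.
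\begin{enumerate}[label=(\alph*)]
\item If $2^\nu=B^K$ with $B$ a power of two: a system without markers, of range $2\sigma B$ and size $O(K\sigma^3B)$, whose solutions correspond bijectively to pairs of an assignment and an accepting path for it.
\item If $2^\nu=A^{D(K+1)}$ with $A\ge2$ a power of two and $D\ge1$ an integer: a system of range $2\sigma A^{D+1}$ and size $O(K\sigma^{D+3}A^{D+2})$, together with an integer $w^*\ge0$. The program accepts some assignment if and only if some solution has weight $w^*$. All weights, and $w^*$, are multiples of $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the variables into $K$ equal groups, and encode the assignments of each group by $\alpha\in\{0,\dots,B-1\}$. Let $\rho\le\sigma$ be the number of edge layers. The \emph{messages} of round $r\in[\rho]$ are the edges of layer $r$, numbered from $0$. In the first layer we keep only edges leaving the start, and in the last only edges entering the accept vertex. Messages of consecutive rounds are compatible if they form a path. Rounds $0$ and $\rho+1$ have a single message $0$, compatible with everything.

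Write $[c,\alpha]=2Bc+\alpha$. Two such codes differ by at most $B$ exactly when they have the same $c$.

After $R_1=\{(0,0)\}$, list relations indexed by $(r,j)\in[\rho+1]\times[K]$ in lexicographic order. Relation $(r,j)$ consists of the pairs $([c',\alpha],[c,\alpha])$ in which $c'$ and $c$ are compatible messages of rounds $r-1$ and $r$. If layer $r$ reads a variable of group $j$, we also require that $\alpha$ agree with the label of $c$. If some relation is empty, the program accepts nothing. For $r\le\rho$, add the links
\[
\bigl((r,j),(r+1,j),0\bigr)\quad(1\le j\le K),\qquad
\bigl((r,j),(r+1,1),B\bigr)\quad(2\le j\le K).
\]
All of them span at most $K$ positions. The first family keeps the assignment of each group fixed and passes the message to the next round. Together with it, the second family forces all $K$ relations of a round to use the same message. This proves (a).

(b) Put $B=A^D$ and use $K+1$ equal groups. Treat the first $K$ groups as in (a). Divide the last group into $D$ equal parts, called digits, each with values in $\{0,\dots,A-1\}$. If layer $r$ reads a variable in digit $t\in[D]$, its messages are now the pairs consisting of an edge and a value $z$ of that digit which agrees with the edge's label. We must ensure that all rounds reading one digit claim the same value.

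Suppose digit $t$ is read in $n_t$ rounds. Put $\kappa_r=1-n_t$ for the first of these rounds and $\kappa_r=1$ for the others. With $G=\rho A$, give a message of round $r$ that claims $z$ the score
\[
\kappa_r\bigl(zG^{t-1}+z^2G^D\bigr).
\]
Messages of all other rounds have score $0$. If round $r$ claims $z_r$, and $\bar z_t$ is the first claim for digit $t$, then the total score is
\[
\sum_tG^{t-1}\sum_{r\text{ reads }t}(z_r-\bar z_t)\;+\;G^D\sum_t\sum_{r\text{ reads }t}(z_r^2-\bar z_t^2).
\]
It vanishes if the claims are consistent. Conversely, suppose it vanishes. Each inner sum in the first term has absolute value less than $G$. Reducing modulo $G,G^2,\dots,G^D$ in turn shows that all these sums are zero. The last double sum then equals $\sum_t\sum_r(z_r-\bar z_t)^2$ and is also zero, so the claims are consistent.

It remains to turn scores into weights. All scores have absolute value at most $W=2\rho A^2G^D$. Number the messages of round $r$ so that their scores $\omega_r(0),\omega_r(1),\dots$ are nondecreasing, and set $\omega_r(-1)=-W$. For each $r\in[\rho]$ and each message $c$ of that round, add $n(\omega_r(c)-\omega_r(c-1))$ copies of the marker $((r,1),2Bc)$. A solution that uses message $c$ covers exactly $n(\omega_r(c)+W)$ markers of round $r$. So we take $w^*=n\rho W$. There are at most $2n\rho W=O(K\sigma^{D+3}A^{D+2})$ markers, and each relation has at most $(\sigma A)^2B$ elements.
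\end{proof}

\subsection{From linked systems to diagrams}

The diagrams below have even integer coordinates. All corners and crossings of tents then occur at integers. Thus each $\lambda_S(k,\cdot)$ is integer valued at integers, and is linear with slope $-1$, $0$ or $1$ between consecutive integers. For $m\in\mathbb Z$, a coalition passes the \emph{slope test} $(k,m,\pm)$ if $\lambda_S(k,\cdot)$ has slope $\pm1$ on $[m,m+1]$.

The players are the elements of the relations and the markers. The elements of $R_s$ form \emph{block} $s$, and player $1$ is the element of $R_1$. A coalition is \emph{valid} if it consists of a solution and any subset of the markers which that solution covers.

\begin{lemma}\label{lem:slopes}
For a linked system of width $K$ one can construct a diagram on these players, with coordinates $O(nQ)$, and slope tests on layers at most $K$, such that exactly the valid coalitions pass all the tests. There are at most two tests per relation and two per link.
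\end{lemma}

\begin{proof}
Put $\Omega=4(Q+1)$, $H=2\Omega n$ and $\mu_s=H+2\Omega s$. Place the players as follows:
\begin{align*}
(x,y)\in R_s&\quad\text{at}\quad(\mu_s-H-2x,\ \mu_s+H+2y),\\
\text{a marker }(s,\theta)&\quad\text{at}\quad(\mu_{s+K}-H-2\theta,\ \mu_s+H+2\theta).
\end{align*}
All tests will lie in $[\mu_1-\Omega,\mu_n+\Omega]$. On this interval, a tent of block $s$ is positive and lies between $H-|m-\mu_s|$ and $H-|m-\mu_s|+2Q$. It rises for $m\le\mu_s-Q$ and falls for $m\ge\mu_s+Q$. The tent of a marker $(s,\theta)$ has its peak at $\mu_s+K\Omega$, with height $H-K\Omega+2\theta\le H-2\Omega+2Q$.

\emph{One player from each block.} The first test is $(1,\mu_1+\Omega/2,-)$. On its interval the tent of player $1$ is the highest and is falling, and all other tents are nondecreasing. So the test is passed exactly when $1\in S$.

For $s\ge2$ use the tests $(1,\mu_s-\Omega/2,+)$ and $(2,\mu_s-\Omega/2,-)$. On their interval:
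\begin{itemize}
\item the tents of block $s$ are rising and have height at least $H-\Omega/2$;
\item those of block $s-1$ are falling, with height between $H-3\Omega/2-1$ and $H-3\Omega/2+2Q$;
\item all others have height at most $H-2\Omega+2Q=H-3\Omega/2-2$.
\end{itemize}
If $S$ has exactly one player in block $s-1$, it therefore passes both tests if and only if it has exactly one player in block $s$. By induction, the tests so far say that $S$ contains exactly one element $(x_s,y_s)$ of each relation. Assume this from now on.

\emph{Links.} For a link $(s,s',\delta)$, put $r=s'-s$ and $m_0=(\mu_s+\mu_{s'})/2$. Consider heights at $m_0+z$ for $|z|\le Q+1$, measured from $H-r\Omega$.
\begin{itemize}
\item The $r-1$ selected tents of the blocks strictly between $s$ and $s'$ have height at least $2\Omega-Q-1>3Q+1$.
\item The selected tents of blocks $s$ and $s'$ have heights $2y_s-z$ and $2x_{s'}+z$, which lie in $[-Q-1,3Q+1]$.
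\item If $r=K$, a marker $(s,\theta)$ belongs to this link and has height $2\theta-|z|\le2Q$.
\item Every other tent is lower than those of blocks $s$ and $s'$. The remaining blocks, and the remaining markers when $r=K$, vanish or have height at most $-2\Omega+3Q+1$. When $r<K$, every marker has height at most $-\Omega+2Q$.
\end{itemize}
Consequently
\[
\lambda_S(r,m_0+z)=H-r\Omega+\max\bigl(2y_s-z,\ 2x_{s'}+z,\ 2\theta^*-|z|\bigr),
\]
where $\theta^*$ is the largest $\theta$ among the selected markers of this link, or $-\infty$ if there is none.

Use the tests $(r,m_0-\delta-1,-)$ and $(r,m_0+\delta,+)$. If $\theta^*=-\infty$, the maximum falls until $z=y_s-x_{s'}$ and then rises. So the tests say that $|y_s-x_{s'}|\le\delta$. Otherwise $\delta=0$. Only the first of the three functions falls on $[-1,0]$, and only the second rises on $[0,1]$. Passing both tests forces both of them to attain the maximum at $z=0$, which means $y_s=x_{s'}\ge\theta^*$. Conversely, under this condition the maximum is $2y_s+|z|$ and both tests are passed.
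\end{proof}

A tree cannot read a slope with one threshold test. It can enforce the links with more tests and one more layer.

\begin{lemma}\label{lem:tree}
For a linked system of width $K$ with $e$ links and no markers, one can construct a diagram with coordinates $O(nQ)$ and a decision tree that computes the indicator of the valid coalitions. The tree uses $K+1$ layers and has depth $h\le2n+2(Q+1)e$ and $h+1$ leaves.
\end{lemma}

\begin{proof}
With $\Omega,H,\mu_s$ as above, now place $(x,y)\in R_s$ at $(\mu_s-H+2x,\mu_s+H+2y)$. For integers $0\le\xi,\eta\le2Q+1$, let $n_S(s,s';\xi,\eta)$ count the points $(b,d)$ of $S$ with
\[
b\le b^*\od\mu_{s'}-H+2\xi,\qquad d\ge d^*\od\mu_s+H+2\eta.
\]
Here $b^*<d^*$ are even. The count is at least $k$ exactly when $\lambda_S(k,\frac{b^*+d^*}2)>\frac{d^*-b^*}2-1$, which is one threshold test.

Since $n_S(s,s;Q,0)$ is the number of selected players in block $s$, two tests per block ensure that there is exactly one. Then, for a link $(s,s',\delta)$ with $r=s'-s$,
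\[
n_S(s,s';\xi,\eta)=r-1+\mathbf 1_{\{x_{s'}\le\xi\}}+\mathbf 1_{\{y_s\ge\eta\}}.
\]
Thus $y_s-x_{s'}\le\delta$ if and only if $n_S(s,s';t,t+\delta+1)\le r$ for all $t\in\{0,\dots,Q\}$. Likewise, $x_{s'}-y_s\le\delta$ if and only if $n_S(s,s';t+\delta,t+1)\ge r$ for all such $t$. The tree performs all these tests in sequence. It returns $0$ at the first failure and $1$ if there is none.
\end{proof}

In either construction, suppose that $f\circ\Lambda$ is the indicator of the valid coalitions. All of them contain player $1$, so $\varphi_1(v_f)$ is the probability that $\Pi_1\cup\{1\}$ is valid. For a solution of weight $w$, the covered markers may come anywhere in the ordering. Among the other $N-w$ players, exactly the $n-1$ other chosen ones must precede player $1$. Hence
\begin{equation}\label{eq:count}
\varphi_1(v_f)=\sum_{\text{solutions}}\frac{(n-1)!}{(N-w)(N-w-1)\cdots(N-w-n+1)}.
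\end{equation}

\subsection{Optimality of the exponents}

\begin{theorem}\label{thm:lower}
Fix $K\ge2$ and $\zeta>0$. Under Hypothesis \ref{hyp}, no algorithm computes the Shapley value of one given diagram point
\begin{enumerate}[label=(\alph*)]
\item exactly, for product models on $K$ layers with entries in $\{0,1\}$, in time $N^{K+1-\zeta}(|M|L)^{O(1)}$;
\item with error $\varepsilon\|f\|$, for $f(X)=\exp(-\gamma\|X-X^*\|_2^2)$ on $K$ layers, in time $N^{K-\zeta}(|M|L\log(1/\varepsilon))^{O(1)}$;
\item exactly, for a tree on $K+1$ layers with depth $h$, $h+1$ leaves and $|M|\le h$, in time $(N+h)^{K-\zeta}L^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\zeta<1$. Take a branching program and delete its unused variables, so that $\nu\le\sigma$. Adding a bounded number of unused variables gives the divisibility required in Lemma \ref{lem:program}. In all three parts $L$ will be polynomial in $\sigma$. In (a) and (b), $|M|=O(\sigma)$.

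(a) Choose a constant $D$ with $(D+2)(K+1-\zeta)<D(K+1)$. Take the system of Lemma \ref{lem:program}(b), and let $N_0$ be its size. We must decide whether the number $Z$ of solutions of weight $w^*$ is positive. We may assume $w^*\le N_0$, since otherwise $Z=0$.

Let $P>N_0$ be a prime. Add $P+w^*-N_0$ markers with $\theta=Q$. No solution covers them, so the weights do not change, and the size becomes $N=P+w^*<2P$. Now apply Lemma \ref{lem:slopes}. The test $(k,m,+)$ is passed exactly when $\lambda_S(k,m+\frac14)$ has fractional part $\frac14$. The test $(k,m,-)$ is passed exactly when this fractional part is $\frac34$. So, on the grid formed by the points $m+\frac14$, the indicator of validity is a product model with entries in $\{0,1\}$.

Consider a term of \eqref{eq:count}. Its numerator is not divisible by $P$, since $n\le N_0<P$. The factors of its denominator lie between $1$ and $2P-1$, and one of them equals $P$ exactly when $w^*-n<w\le w^*$. As $w$ and $w^*$ are multiples of $n$, this means $w=w^*$. Therefore
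\[
\varphi_1(v_f)=\frac ZP\cdot\frac{(n-1)!}{(P-1)\cdots(P-n+1)}+\frac ab,\qquad a,b\in\mathbb Z,\quad P\nmid b.
\]
So $P$ divides the reduced denominator of $\varphi_1(v_f)$ if and only if $P\nmid Z$.

Do this for the $n$ smallest primes above $N_0$. Their product exceeds $N_0^n\ge Z$, so all of them divide $Z$ exactly when $Z=0$. They are among the first $2N_0$ primes, so by Chebyshev's bound they are $O(N_0\log N_0)$, and a sieve finds them. The total time is
\[
A^{(D+2)(K+1-\zeta)}\sigma^{O(1)}.
\]
Since $2^\nu=A^{D(K+1)}$, the choice of $D$ contradicts Hypothesis \ref{hyp}.

(b) Apply Lemma \ref{lem:slopes} to the system of Lemma \ref{lem:program}(a), so that $N\le2^{\nu/K}\sigma^{O(1)}$. Let the tests be $(k_j,m_j,\epsilon_j)$ for $j\in[J]$, with $\epsilon_j=\pm1$. Let $M$ consist of the points $m_j$ and $m_j+1$, and define a vector $u$ by
\[
\langle u,X\rangle=\sum_{j=1}^J\epsilon_j\,(X_{k_j,m_j+1}-X_{k_j,m_j}).
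\]
Then $\langle u,\Lambda(S)\rangle$ equals $J$ for valid $S$, and is at most $J-1$ otherwise. Put $\eta=N^{-n}/8$ and $\beta=\lceil\ln(1/\eta)\rceil$. Let $\gamma$ be the largest power of two with $\gamma K|M|(2H)^2\le\frac12$, and set
\[
f(X)=\exp\bigl(-\gamma\|X\|_2^2+\beta(\langle u,X\rangle-J)\bigr).
\]
This is a known positive multiple of the Gaussian centered at $X^*=\beta u/(2\gamma)$. The multiple does not matter, because the error is measured relative to $\|f\|$.

All tents have height at most $2H$. Hence $f(\Lambda(S))$ lies in $[\frac12,1]$ for valid $S$, and in $[0,\eta]$ otherwise. If there is no solution, then $\varphi_1(v_f)\le\eta$. If there is one, then $\Pi_1\cup\{1\}$ is valid with probability at least $N^{-n}=8\eta$, whereas $\Pi_1$ is never valid. So $\varphi_1(v_f)\ge3\eta$. Since $\|f\|\le1$, accuracy $\varepsilon=\eta/2$ separates the two cases, and $\log(1/\varepsilon)$ is polynomial in $\sigma$. The total time is $2^{(1-\zeta/K)\nu}\sigma^{O(1)}$, a contradiction.

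(c) Apply Lemma \ref{lem:tree} to the system of Lemma \ref{lem:program}(a). Then $N+h\le2^{\nu/K}\sigma^{O(1)}$. By \eqref{eq:count}, $\varphi_1(v_f)>0$ exactly when there is a solution. The total time is again $2^{(1-\zeta/K)\nu}\sigma^{O(1)}$.
\end{proof}

\begin{corollary}\label{cor:hard}
Computing the exact Shapley value of a diagram point for one decision tree is \#P-hard. It is W[1]-hard when the parameter is the number of layers.
\end{corollary}

\begin{proof}
A CNF formula in $\nu\ge2$ variables has a branching program of linear size with exactly one accepting path for each satisfying assignment. The program reads the literals in order and remembers whether the current clause is satisfied. Apply Lemmas \ref{lem:program}(a) and \ref{lem:tree} with $K=\nu$ and $B=2$. The result has polynomial size. By \eqref{eq:count}, $\varphi_1(v_f)$ is $(n-1)!(N-n)!/N!$ times the number of satisfying assignments, and computing this number is \#P-hard \cite{Val}.

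The $K$-cliques of a graph on $v$ vertices are recognized by a branching program of size $(Kv)^{O(1)}$ in $K\lceil\log_2v\rceil$ variables, which reads each pair of vertex names in turn and checks adjacency. The same lemmas, with $B\le2v$, give an instance of size $(Kv)^{O(1)}$ with $K+1$ layers. Its Shapley value $\varphi_1(v_f)$ is positive exactly when a $K$-clique exists, and deciding this is W[1]-hard \cite{DF}.
\end{proof}

\section{Discussion}\label{sec:discussion}

For any fixed number of layers, exact LandscapeSHAP takes polynomial time for tree ensembles, polynomials and other sums of product models, and Gaussian kernel machines can be explained to any prescribed number of digits. This answers the first question of \cite{Mil}. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no exact algorithm for trees is polynomial in all parameters, although such algorithms exist when the players are the coordinates.

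The general algorithms are feasible only for small $K$. The tree algorithm reaches further: depth $6$ with the $15$ layers of the classification experiment in \cite{Mil} gives at most $\binom{21}{6}=54264$ states, whatever the size of the diagram. We have not implemented these algorithms. The lower bounds concern exact or highly accurate values, so they do not limit sampling at modest accuracy. We leave three questions.

\begin{enumerate}
\item For $K=1$, Theorem \ref{thm:precision} is nearly linear in $N$ and Theorem \ref{thm:exact} is nearly quadratic. Our reductions need two layers. Can one exact value be computed in subquadratic time when $K=1$?
\item For trees, Theorems \ref{thm:trees} and \ref{thm:lower}(c) show that the exponent of $N+h$ is $K+O(1)$ under Hypothesis \ref{hyp}. What is the additive constant?
\item The center $X^*$ of the hard Gaussian need not be a landscape. Does the lower bound persist when it is one, as it is for the support vectors of a trained machine?
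\end{enumerate}

\end{document}
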